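\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\At}{\mathit{At}}
\newcommand{\LM}{\mathit{LM}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\un}{\mathit{union}}
\newcommand{\fil}{\mathit{filter}}
\newcommand{\opn}{\mathit{open}}
\newcommand{\crack}{\mathit{crack}}
\newcommand{\tested}{\mathit{tested}}

\title{A Direct Proof of the Conservative Module Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moura and Dam\'asio extended the module system of Oikarinen and Janhunen so that
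two answer set programs may share output atoms. Their conservative module theorem
concerns finite ground normal programs with constraints. It says that, whenever
the conservative composition of two modules is defined, its stable models are, up
to auxiliary atoms, the natural join of those of the two modules. The existing
argument passes through the module theorem for disjoint outputs and through a
property of renaming that does not hold for arbitrary modules. We give a short
proof that needs neither. Its only tool is a known description of stable models
by acyclic sets of rules, which we reprove from the definition. The module
theorem for this class of programs comes out as a special case. We also give a
direct proof of the companion theorem on relaxed composition.
\end{abstract}

\section{Introduction}

In answer set programming (ASP) a problem is described by a set of rules, and its
solutions are the stable models of those rules \citep{GL88}. Stability is a
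property of a whole program, so a theorem is needed before a program can be
understood one part at a time. The splitting set theorem of \citet{LT94} serves
this purpose for programs arranged in layers. \citet{OJ08}, adapting the
architecture of \citet{GS89}, gave programs input and output interfaces and proved
a more general \emph{module theorem}: if two modules respect each other's hidden
atoms, have disjoint outputs and share no positive cycle, then the stable models
of their union are the natural join of their stable models.

Disjointness of outputs is a real restriction when several sources report on the
same question.

\begin{example}\label{ex:bridge}
Two engineers advise a town on whether to open a bridge. The first is in favour
unless a crack has been found. The second is in favour if the bridge has passed a
load test. Each opinion is a module with the output $\opn$. The town may act when
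either engineer is in favour, or it may consider only the situations in which the
two agree. \hfill$\blacksquare$
\end{example}

\citet{MD14} formalized these two policies as the \emph{relaxed} and the
\emph{conservative} composition. In their construction each module writes to a
private copy of every common output, and extra rules combine the copies. Their
conservative module theorem states that the conservative composition, when
defined, has the natural join as its semantics. The only proof we know of is
theirs. It is a brief argument that rests on two further facts.

\textbf{(1) The module theorem}, which separates the composition into its four
parts. Oikarinen and Janhunen prove it by means of program completion
\citep{Clark78} and the loop formula theorem of \citet{LZ04}.

\textbf{(2) Reversibility of renaming}, which recovers the stable models of a
module from those of its renamed version. This is asserted without proof, and it
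needs a hypothesis (Example~\ref{ex:renaming}).

We dispense with both, and never determine the stable models of a renamed or
auxiliary module. A set of atoms is stable exactly when one application of the
rules reproduces its non-input atoms, and some acyclic subset of the rules already
does so. This criterion is known: it is a form of the well-supportedness of
\citet{Fages94} and of the inherent tightness of \citet{LZ03}. Our contribution is
to apply it to the conservative composition as a whole. A set of rules of the
composition reproduces a set of atoms exactly when each of its parts reproduces
its share, and it is acyclic exactly when its parts are. These two observations
give both directions of the theorem at once, under the original hypothesis.

Section~\ref{sec:modules} reviews modules and the compositions, and examines
fact~(2). Section~\ref{sec:cycles} states the criterion, and
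Section~\ref{sec:common} states the theorems for the two compositions.
Section~\ref{sec:conclusions} discusses related work. All proofs are given in full
in Appendix~\ref{sec:proofs}, and they use no result from the literature.

\section{Modules in Answer Set Programming}\label{sec:modules}

The framework is that of \citet{OJ08}, in the version used by \citet{MD14}.

\subsection{Programs}

A \emph{program} is a finite set of ground rules $r$ of the form
\[
h \leftarrow b_1,\dots,b_m,\ \naf c_1,\dots,\naf c_n \qquad (m,n\geq 0).
\]
Here $\Body^+(r)=\{b_1,\dots,b_m\}$ and $\Body^-(r)=\{c_1,\dots,c_n\}$ are sets of
atoms, and $\Head(r)=h$ is an atom or $\bot$. In the latter case $r$ is a
\emph{constraint}. The symbol $\bot$ is not an atom. As in \citet{MD14}, choice
rules are assumed to have been translated into this form.

The result of applying a program $S$ once to a set $X$ is
\[
S(X)=\{\Head(r)\mid r\in S,\ \Body^+(r)\subseteq X,\ \Body^-(r)\cap X=\emptyset\},
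\]
and $X$ is \emph{closed} under $S$ if $S(X)\subseteq X$. A program $S$ without
negation has a least closed set $\LM(S)$, which may contain $\bot$. The
\emph{reduct} of a program $S$ by a set of atoms $M$ is
\[
S^M=\{\Head(r)\leftarrow\Body^+(r)\mid r\in S,\ \Body^-(r)\cap M=\emptyset\}.
\]
Note that $S^M(M)=S(M)$.

A \emph{cycle} is a sequence of rules $r_1,\dots,r_k$, with $k\geq1$ and
repetitions allowed, such that $\Head(r_{j+1})\in\Body^+(r_j)$ for all $j$, where
$r_{k+1}=r_1$. A program without cycles is \emph{acyclic} (also called tight).
Only positive dependencies count, and a constraint lies on no cycle.

\subsection{Modules and their union}

\begin{definition}[Module]
A \emph{module} $\cP=\langle R,I,O,H\rangle$ consists of a program $R$ and
pairwise disjoint sets of \emph{input}, \emph{output} and \emph{hidden} atoms,
such that all atoms of $R$ lie in $\At(\cP)=I\cup O\cup H$ and no head lies in
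$I$. The \emph{visible} atoms are $\At_v(\cP)=I\cup O$. A set
$M\subseteq\At(\cP)$ is a \emph{model} of $\cP$ if $R(M)\subseteq M$. It is a
\emph{stable model} if
\[
M=\LM\bigl(R^M\cup(M\cap I)\bigr),
\]
the atoms of $M\cap I$ being read as facts. We write $\AS(\cP)$ for the set of
stable models.
\end{definition}

Two modules are \emph{modularly equivalent} ($\equiv_m$) if they have the same
inputs and the same outputs, and some bijection between their stable models
preserves the visible atoms of each model.

From now on $\cP_i=\langle R_i,I_i,O_i,H_i\rangle$, for $i=1,2$, are modules with
atoms $A_i=\At(\cP_i)$. We assume that they \emph{respect each other's hidden
atoms}, that is, $H_1\cap A_2=H_2\cap A_1=\emptyset$. Every composition below
requires this. We put
\[
A=A_1\cup A_2,\qquad O=O_1\cap O_2,\qquad I=(I_1\cup I_2)\setminus(O_1\cup O_2).
\]

\begin{definition}[Composition and union]
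The \emph{relaxed composition} is
\[
\cP_1\uplus\cP_2=\langle R_1\cup R_2,\ I,\ O_1\cup O_2,\ H_1\cup H_2\rangle.
\]
When the outputs are disjoint, this module is written $\cP_1\oplus\cP_2$. When in
addition no cycle contains rules of both modules, it is written
$\cP_1\sqcup\cP_2$, and we say that this \emph{union} is defined.\footnote{A cycle
can move into the rules of a module only through an output of that module. The
condition is therefore the same as asking that no strongly connected component of
the positive dependency graph meet both $O_1$ and $O_2$.}
\end{definition}

\begin{definition}[Natural join]
The \emph{join} $\AS(\cP_1)\bowtie\AS(\cP_2)$ consists of the sets $M_1\cup M_2$
with $M_i\in\AS(\cP_i)$ and $M_1\cap\At_v(\cP_2)=M_2\cap\At_v(\cP_1)$.
\end{definition}

As hidden atoms are respected, the last condition says that $M_1$ and $M_2$ agree
on $A_1\cap A_2$. Thus
\begin{equation}\label{eq:join}
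\AS(\cP_1)\bowtie\AS(\cP_2)
=\{N\subseteq A\mid N\cap A_i\in\AS(\cP_i)\text{ for }i=1,2\}.
\end{equation}

\subsection{Operations for common outputs}

For each $o\in O$ take two new atoms $o'$ and $o''$, both called \emph{primed}.
For $X\subseteq A\cup\{\bot\}$, let $X'$ be the result of replacing each $o\in O$
by $o'$ and leaving all other elements alone. For a program $S$, let $S'$ be the
result of the same replacement \emph{in heads only}. Define $X''$ and $S''$
likewise. The constructions of \citet{MD14} use four modules:
\begin{align*}
\rho'(\cP_1)&=\langle R_1'\cup\{\bot\leftarrow o',\naf o\mid o\in O\},\
   I_1\cup O,\ O_1',\ H_1\rangle,\\
\rho''(\cP_2)&=\langle R_2''\cup\{\bot\leftarrow o'',\naf o\mid o\in O\},\
   I_2\cup O,\ O_2'',\ H_2\rangle,\\
\cP_{\un}&=\langle\{o\leftarrow o'.\ \ o\leftarrow o''.\mid o\in O\},\
   O'\cup O'',\ O,\ \emptyset\rangle,\\
\cP_{\fil}&=\langle\{\bot\leftarrow o',\naf o''.\ \
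   \bot\leftarrow o'',\naf o'.\mid o\in O\},\
   O'\cup O'',\ \emptyset,\ \emptyset\rangle.
\end{align*}
We write $R_{\un}$ for the rules of $\cP_{\un}$. If $X$ is a set of outputs of a
module $\cP$, then $\cP\setminus X$ is $\cP$ with those atoms declared hidden.
This does not affect stable models.

\begin{definition}[Transformed relaxed and conservative composition]
\label{def:comp}
\begin{align*}
\cP_1\uplus^{RT}\cP_2&=\bigl[\rho'(\cP_1)\sqcup\rho''(\cP_2)\sqcup\cP_{\un}\bigr]
   \setminus(O'\cup O''),\\
\cP_1\otimes\cP_2&=\bigl[\rho'(\cP_1)\sqcup\rho''(\cP_2)\sqcup\cP_{\un}
   \sqcup\cP_{\fil}\bigr]\setminus(O'\cup O'').
\end{align*}
Each is \emph{defined} when the unions in it are defined, that is, when every cycle
of its rules lies within a single one of the listed modules.
\end{definition}

Both modules have inputs $I$, outputs $O_1\cup O_2$ and atoms $A\cup O'\cup O''$.
We allow $O=\emptyset$, in which case both are $\cP_1\sqcup\cP_2$.

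\subsection{A shortcoming of renaming}

Fact~(2) of the introduction says that the stable models of a renamed module in
which each $o$ agrees with its copy are, apart from the copies, the stable models
of the original module. But renaming turns $o$ into an input, and so conceals any
cycle through $o$.

\begin{example}[Renaming conceals a cycle]\label{ex:renaming}
Let
\[
\cP_1=\langle\{o.\},\emptyset,\{o\},\emptyset\rangle,\qquad
\cP_2=\langle\{o\leftarrow o.\},\emptyset,\{o\},\emptyset\rangle.
\]
Then $\{o,o''\}$ is stable for $\rho''(\cP_2)$, although $\{o\}$ is not stable for
$\cP_2$. The join of $\AS(\cP_1)=\{\{o\}\}$ and $\AS(\cP_2)=\{\emptyset\}$ is
empty, while the four modules combined by $\oplus$ have the stable model
$\{o,o',o''\}$. \hfill$\blacksquare$
\end{example}

This does not refute the conservative module theorem. The rules $o\leftarrow o''$
and $o''\leftarrow o$ form a cycle through two of the four modules, so
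$\cP_1\otimes\cP_2$ is undefined. It does show that a proof by way of facts (1)
and~(2) needs a second argument about cycles, besides the one inside the module
theorem.

\section{Positive Cycles and Stable Models}\label{sec:cycles}

We use a description of stability that mentions neither reducts nor least models.

\begin{definition}[Generation]
Let $\cP$ be a module with rules $R$ and inputs $J$. A set $S\subseteq R$
\emph{generates} $M\subseteq\At(\cP)$ in $\cP$ if $S(M)=M\setminus J$.
\end{definition}

\begin{lemma}[after \citealp{Fages94,LZ03}]\label{lem:criterion}
Let $\cP$ be a module with rules $R$. A set $M\subseteq\At(\cP)$ is a stable model
of $\cP$ if and only if it is generated both by $R$ and by some acyclic subset
of~$R$.
\end{lemma}

Intuitively, the first condition says that $M$ obeys the rules and that each of its
non-input atoms has a reason to be true. The second says that the reasons can be
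chosen without circularity. In module $\cP_2$ of Example~\ref{ex:renaming}, the set
$\{o\}$ meets the first condition and fails the second.

\section{Compositionality with Common Outputs}\label{sec:common}

The two results below contain Theorems 2 and~3 of \citet{MD14}, respectively. Their
proofs are independent of each other.

\subsection{Relaxed composition}

Without the filter, a primed atom only records which module has a reason for $o$.
It is determined by the other atoms, and cycles play no role.

\begin{theorem}\label{thm:relaxed}
If $\cP_1\uplus^{RT}\cP_2$ is defined, then
$\cP_1\uplus\cP_2\equiv_m\cP_1\uplus^{RT}\cP_2$, by the bijection
\[
f(N)=N\cup R_1(N)'\cup R_2(N)''.
\]
If $\sqcup$ is replaced by $\oplus$ in the definition of $\uplus^{RT}$, this holds
for all modules that respect each other's hidden atoms.
\end{theorem}

\begin{example}\label{ex:relaxed}
The engineers of Example~\ref{ex:bridge} are the modules
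\begin{align*}
\cP_1&=\langle\{\opn\leftarrow\naf\crack.\},\{\crack\},\{\opn\},\emptyset\rangle,\\
\cP_2&=\langle\{\opn\leftarrow\tested.\},\{\tested\},\{\opn\},\emptyset\rangle.
\end{align*}
The set $\{\crack,\tested,\opn\}$ is stable for $\cP_1\uplus\cP_2$. The map $f$
adds $\opn''$ but not $\opn'$, since only the second engineer is in favour.
\hfill$\blacksquare$
\end{example}

\subsection{Conservative composition}

With the filter, the atoms $o$, $o'$ and $o''$ stand or fall together. For
$N\subseteq A$ we therefore put
\[
N^*=N\cup(N\cap O)'\cup(N\cap O)''.
\]

\begin{theorem}[Conservative Module Theorem]\label{thm:main}
If $\cP_1\otimes\cP_2$ is defined, then
\begin{equation}\label{eq:main}
\AS(\cP_1\otimes\cP_2)=\{N^*\mid N\in\AS(\cP_1)\bowtie\AS(\cP_2)\}.
\end{equation}
Moreover, a model $M$ of $\cP_1\otimes\cP_2$ is stable if and only if
$M\cap A\in\AS(\cP_1)\bowtie\AS(\cP_2)$.
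\end{theorem}

The last sentence is the formulation of Moura and Dam\'asio.
Equation~\eqref{eq:main} also says that each member of the join extends to exactly
one stable model. For $O=\emptyset$ it reads
$\AS(\cP_1\sqcup\cP_2)=\AS(\cP_1)\bowtie\AS(\cP_2)$, which is the module theorem
for the programs considered here.

\begin{example}
In Example~\ref{ex:relaxed} we have $\AS(\cP_1)=\{\{\opn\},\{\crack\}\}$ and
$\AS(\cP_2)=\{\emptyset,\{\tested,\opn\}\}$. The join consists of $\{\crack\}$ and
$\{\tested,\opn\}$, so the stable models of $\cP_1\otimes\cP_2$ are
\[
\{\crack\}\qquad\text{and}\qquad\{\tested,\opn,\opn',\opn''\}.
\]
The set $\{\tested,\opn\}$ belongs to the join but is not a model of
$\cP_1\otimes\cP_2$. Hence the word ``model'' in the last sentence of the theorem
cannot be read as ``set of atoms''. \hfill$\blacksquare$
\end{example}

\paragraph{Renaming revisited.}
The proof uses the condition on cycles in one place, to show that no cycle involves
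a rule that the construction changes or adds. This single observation replaces both
the loop formulas behind fact~(1) and the missing argument for fact~(2). The rest
is a comparison of heads over disjoint sets of atoms.

\section{Conclusions and Future Work}\label{sec:conclusions}

We have derived the conservative module theorem, for finite ground normal programs
with constraints, from the definition of a stable model and one elementary lemma.

The idea that every positive loop must stay inside one module is that of
\citet{OJ08}. \citet{JOTW09} extend their theorem to disjunctive programs, again
through completion and loop formulas. \citet{BL12} obtain a first-order module
theorem from the symmetric splitting theorem of \citet{FLLP09}, which \citet{HL16}
extend to infinitary formulas. These works treat richer languages than ours, which
accounts for part of their machinery. They offer other routes to fact~(1), but they
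do not treat the conservative composition, so fact~(2) would remain to be proved.
Lemma~\ref{lem:criterion} has several known forms. Besides those already cited, it
corresponds, for programs without inputs, to Theorem~2 of \citet{CM23} on acyclic
support graphs. The proof of Theorem~\ref{thm:relaxed} is a standard unfolding
argument, in the spirit of the lemma on explicit definitions of \citet{Ferraris05}.

Positive cycles between modules are taken up by \citet{MD15}; see also the thesis
of \citet{Moura16}. It would be interesting to know whether acyclic generating sets
also shorten the arguments in that setting. Disjunctive programs would need another
idea, because acyclic support no longer characterizes their stable models
\citep{CM23}.

\begin{thebibliography}{99}

\bibitem[Babb and Lee(2012)]{BL12}
Babb, J., and Lee, J. 2012. Module theorem for the general theory of stable models.
\emph{Theory and Practice of Logic Programming} 12. arXiv:1210.5222.

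\bibitem[Cabalar and Mu\~niz(2023)]{CM23}
Cabalar, P., and Mu\~niz, B. 2023. Model explanation via support graphs.
arXiv:2310.01626.

\bibitem[Clark(1978)]{Clark78}
Clark, K.~L. 1978. Negation as failure. In \emph{Logic and Data Bases}. Plenum
Press.

\bibitem[Fages(1994)]{Fages94}
Fages, F. 1994. Consistency of Clark's completion and existence of stable models.
\emph{Journal of Methods of Logic in Computer Science} 1:51--60.

\bibitem[Ferraris(2005)]{Ferraris05}
Ferraris, P. 2005. Answer sets for propositional theories. In \emph{Proc.\ LPNMR
2005}.

\bibitem[Ferraris et~al.(2009)]{FLLP09}
Ferraris, P.; Lee, J.; Lifschitz, V.; and Palla, R. 2009. Symmetric splitting in
the general theory of stable models. In \emph{Proc.\ IJCAI 2009}, 797--803.

\bibitem[Gaifman and Shapiro(1989)]{GS89}
Gaifman, H., and Shapiro, E. 1989. Fully abstract compositional semantics for logic
programs. In \emph{Proc.\ POPL 1989}.

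\bibitem[Gelfond and Lifschitz(1988)]{GL88}
Gelfond, M., and Lifschitz, V. 1988. The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP 1988}, 1070--1080.

\bibitem[Harrison and Lifschitz(2016)]{HL16}
Harrison, A., and Lifschitz, V. 2016. Stable models for infinitary formulas with
extensional atoms. arXiv:1608.01603.

\bibitem[Janhunen et~al.(2009)]{JOTW09}
Janhunen, T.; Oikarinen, E.; Tompits, H.; and Woltran, S. 2009. Modularity aspects
of disjunctive stable models. \emph{Journal of Artificial Intelligence Research}
35. arXiv:1401.3484.

\bibitem[Lifschitz and Turner(1994)]{LT94}
Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In \emph{Proc.\ ICLP
1994}.

\bibitem[Lin and Zhao(2003)]{LZ03}
Lin, F., and Zhao, J. 2003. On tight logic programs and yet another translation
from normal logic programs to propositional logic. In \emph{Proc.\ IJCAI 2003}.

\bibitem[Lin and Zhao(2004)]{LZ04}
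Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT
solvers. \emph{Artificial Intelligence} 157:115--137.

\bibitem[Moura(2016)]{Moura16}
Moura, J. 2016. \emph{Modular Logic Programming: Full Compositionality and Conflict
Handling for Practical Reasoning}. Ph.D. thesis, Universidade Nova de Lisboa.

\bibitem[Moura and Dam\'asio(2014)]{MD14}
Moura, J., and Dam\'asio, C.~V. 2014. Generalizing modular logic programs.
arXiv:1404.7205.

\bibitem[Moura and Dam\'asio(2015)]{MD15}
Moura, J., and Dam\'asio, C.~V. 2015. Allowing cyclic dependencies in modular logic
programming. In \emph{Proc.\ EPIA 2015}.

\bibitem[Oikarinen and Janhunen(2008)]{OJ08}
Oikarinen, E., and Janhunen, T. 2008. Achieving compositionality of the stable
model semantics for Smodels programs. \emph{Theory and Practice of Logic
Programming} 8. arXiv:0809.4582.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

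\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Let $J$ be the inputs of $\cP$, and let $L=\LM(R^M\cup(M\cap J))$.

Suppose $M=L$. Build $L$ from $M\cap J$ by adding one new head at a time, and at
each step put into $S$ a rule of $R$ whose reduct was applied. Then
$M\setminus J\subseteq S(M)\subseteq R(M)\subseteq M\setminus J$, so $S$ and $R$
generate $M$. The positive body atoms of each rule of $S$ were present before its
head was added, so $S$ is acyclic.

Conversely, let $R$ and an acyclic $S\subseteq R$ generate $M$. Then $M$ is closed
under $R^M$, so $L\subseteq M$. An atom $a\in M\setminus L$ is not an input, so it
is the head of a rule of $S$ whose body holds in $M$. As $a\notin L$, this rule has
a positive body atom in $M\setminus L$. Repeating the step would produce a cycle in
the finite set $S$. Hence $M=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
It suffices to treat the version with $\oplus$. The two modules have the same inputs
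and outputs. The constraints added by $\rho'$ and $\rho''$ hold in every set closed
under $R_{\un}$, so deleting them does not change the stable models. This leaves the
rules $W=R_1'\cup R_2''\cup R_{\un}$. Given $M\subseteq A\cup O'\cup O''$, put
\[
N=M\cap A,\qquad L=\LM\bigl(R_1^N\cup R_2^N\cup(N\cap I)\bigr),\qquad
K=L\cup R_1^N(L)'\cup R_2^N(L)''.
\]
Then $W^M=(R_1^N)'\cup(R_2^N)''\cup R_{\un}$ and $M\cap I=N\cap I$. We claim that
$K=\LM(W^M\cup(M\cap I))$.

Since $R_i^N(L)\subseteq L$, the set $K$ consists of $L$ and primed copies of some
atoms of $L\cap O$. So it contains $N\cap I$ and is closed under $R_{\un}$. It is
closed under the other rules of $W^M$ by its definition, as their bodies contain no
primed atom. On the other hand, any set closed under $W^M$ is closed under
$R_1^N\cup R_2^N$, because $o\leftarrow B$ follows from $o'\leftarrow B$ and
$o\leftarrow o'$, and likewise with $o''$. If such a set contains $N\cap I$, it
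therefore contains $L$, and hence $K$. This proves the claim.

Thus $M$ is stable if and only if $M=K$. Comparing unprimed and primed parts, and
using $R_i^N(N)=R_i(N)$, this holds if and only if $N=L$ and $M=f(N)$. Now $N=L$
says that $N\in\AS(\cP_1\uplus\cP_2)$, and for such $N$ we have $f(N)\cap A=N$. So
$f$ is a bijection that preserves visible atoms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rules of $\cP_1\otimes\cP_2$ are $T=R_1'\cup R_2''\cup R_0$, where $R_0$
consists of $R_{\un}$ and all the added constraints. The subsets of $T$ are the sets
\[
S=S_1'\cup S_2''\cup S_0\qquad\text{with } S_i\subseteq R_i\text{ for }i=0,1,2.
\]
For $N\subseteq A$ write $N_i=N\cap A_i$. We make two observations.

\medskip\noindent
\textbf{(a)} \emph{$S$ is acyclic if and only if $S_1$ and $S_2$ are.}

On a cycle of $T$, the rule $o\leftarrow o'$ must be followed by a rule with head
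$o'$, and a rule with head $o'$ must be preceded by $o\leftarrow o'$. These rules
belong to different modules. As $\cP_1\otimes\cP_2$ is defined, neither lies on a
cycle. Nor does a cycle of $R_1$ contain a rule $o\leftarrow B$ with $o\in O$, since
replacing each such rule by the pair $o\leftarrow o'$, $o'\leftarrow B$ would give a
cycle of $T$ of the kind just excluded. The same holds for $o''$ and $R_2$. So the
cycles of $T$, $R_1$ and $R_2$ contain no rule that the construction changes or
adds. As each cycle of $T$ lies within one module, the cycles of $S$ are exactly
those of $S_1$ and those of $S_2$.

\medskip\noindent
\textbf{(b)} \emph{$S$ generates $N^*$ in $\cP_1\otimes\cP_2$ if and only if $S_i$
generates $N_i$ in $\cP_i$ for $i=1,2$ and $S_0(N^*)=N\cap O$.}

Renaming leaves bodies alone, so
\[
\begin{array}{ccccccc}
S(N^*)&=&S_1(N_1)'&\cup&S_2(N_2)''&\cup&S_0(N^*),\\[3pt]
N^*\setminus I&=&(N_1\setminus I_1)'&\cup&(N_2\setminus I_2)''&\cup&(N\cap O).
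\end{array}
\]
The atoms in the three columns on the right lie in the pairwise disjoint sets
$(O_1\cup H_1)'$, $(O_2\cup H_2)''$ and $O$, and $\bot$ does not occur in the second
row. The rows are therefore equal if and only if they are equal column by column.
Priming is injective, so (b) follows.

\medskip
The last condition in (b) always holds for $S_0=R_0$, because $o$, $o'$ and $o''$
have the same truth value in $N^*$. Hence, for every $N\subseteq A$,
\begin{align*}
&N^*\in\AS(\cP_1\otimes\cP_2)\\
&\iff T\text{ and some acyclic }S\subseteq T\text{ generate }N^*
   &&\text{(Lemma~\ref{lem:criterion})}\\
&\iff R_i\text{ and some acyclic }S_i\subseteq R_i\text{ generate }N_i,
   \text{ for }i=1,2 &&\text{(by (a) and (b))}\\
&\iff N\in\AS(\cP_1)\bowtie\AS(\cP_2)
   &&\text{(Lemma~\ref{lem:criterion} and \eqref{eq:join}).}
\end{align*}
Every stable model $M$ of $\cP_1\otimes\cP_2$ has the form $N^*$. Indeed
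$T(M)=M\setminus I$, so $M$ contains $o\in O$ exactly when it contains $o'$ or
$o''$, and by the filter it contains both copies or neither. This
proves~\eqref{eq:main}.

For the last sentence of the theorem, ``only if'' is contained in~\eqref{eq:main}.
For ``if'', let $M$ be a model with $N=M\cap A$ in the join. Closure under $R_{\un}$
gives $M\subseteq N^*$. Since $N\cap O\subseteq N_i\setminus I_i=R_i(N_i)$, closure
under $R_1'$ and $R_2''$ gives $N^*\subseteq M$. So $M=N^*$, which is stable
by~\eqref{eq:main}.
\end{proof}

\end{document}
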